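# Ordinal Secretaries with Calibrated Advice: The Exact Value of a Confidence Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a confidence score is worth in the ordinal secretary problem. A predictor names a position and reports a score $Q$. The only assumption is calibration: given $Q$, the named position holds the best candidate with probability at least $Q$. Errors may otherwise depend arbitrarily on the arrival order. For every number of candidates and every known distribution of $Q$, the optimal worst-case success probability over all online algorithms is
$$\max_m\ \{P_m/m+\mathbb E(Q-1/m)^+\},$$
where $P_m$ is the classical success probability with $m$ selections and no advice. We also solve the problem with any number of selections. When the score measures the value of an advised plan, the same formula is the optimal competitive ratio for bipartite matching, XOS auctions and linear matroids, with no restriction on running time. Its limit is the optimal guarantee for selecting the maximum of independent, finitely supported values with known distributions.

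## 1 Introduction

In the *secretary problem*, $N$ candidates arrive in uniformly random order, and each must be accepted or rejected on arrival. In the *ordinal* version, the algorithm sees only comparisons and wants the best candidate. The optimal strategy is a *wait-and-accept* (WNA) rule, whose success probability tends to $1/e$ (Gilbert and Mosteller 1966).

Nourmohammadi et al. (2026) proposed giving the algorithm a prediction of the best candidate's *position*. Balkanski et al. (2026) then found the optimal consistency–robustness trade-off in that model. Both papers evaluate two situations: the prediction is always right, or it is chosen without reference to the order.

Position advice, however, is advice about the randomness on which the algorithm relies. A useful predictor must depend on the order, so its mistakes may depend on the order too. Suppose that a predictor identifies the best candidate half of the time and otherwise admits ignorance. It is natural to follow it when it speaks and to run the $1/e$ rule when it does not. This fallback can be worthless, because the predictor may be silent only on orders where the $1/e$ rule fails.

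Nourmohammadi et al. ask how confidence scores could be used, and whether their framework reaches matching and prophet problems. The example suggests a precise version of their question: *what can an algorithm guarantee if it knows that the scores are calibrated, but nothing about where the errors occur?*

### 1.1 Our Contribution

We answer this question exactly, for every $N$ and every score distribution (Theorem 1). Although only one candidate may be hired, the answer depends on the whole sequence of *multiple-choice* secretary values. An optimal algorithm follows the advice when its score exceeds $1/m$. Otherwise it simulates the optimal $m$-choice rule and keeps one of the $m$ choices at random. For the converse, we build a calibrated predictor against which no algorithm does better, even with full knowledge of how the predictor works. We also characterize all guarantees attainable when the score distribution is unknown (Corollary 1).

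A special case gives the exact value of the secretary problem when the order distribution is only known to have density at most $1/\varepsilon$ relative to uniform. This value is $\Omega(1/\log(2/\varepsilon))$, whereas mixtures of WNA rules guarantee at most $\varepsilon+1/N$ (Corollary 2).

We then solve the $k$-choice problem for every $k$ (Theorem 2). For advised plans whose scores are calibrated in value, the single-choice formula is also the optimal ratio for bipartite matching, XOS auctions and linear matroids over finite fields (Theorem 3). We do not claim polynomial running time in that theorem. Finally, the limit of the formula is optimal for the best-choice prophet problem with independent, finitely supported values (Theorem 4).

### 1.2 Related Work

**Secretaries with predictions.** The closest works are the two papers on position advice discussed above. Neither treats confidence scores, and in both the robustness guarantee concerns predictions that are independent of the order. Dütting et al. (2021) optimize over algorithms when the joint law of signals and ranks is known. Here that law is adversarial, subject to calibration. Value predictions are studied by Antoniadis et al. (2023) and Fujii and Yoshida (2024). Kesselheim, Kleinberg, and Niazadeh (2015) study non-uniform orders under conditions different from our density bound.

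**Predictions with uncertainty.** We use a one-sided form of confidence calibration (Guo et al. 2017). Sun et al. (2024) and Shen, Vitercik, and Wikum (2025) use uncertainty estimates in problems such as ski rental, online search and scheduling. We know of no earlier minimax solution of a secretary problem under calibration alone.

**Techniques.** Our chain decomposition is a weighted forest version of the saturated partitions of Greene and Kleitman (1976). Ortiz-Angel and Soto (2026) attain the multiple-choice constants on transversal matroids using several feasible "tracks", and note that one can keep a random track. Section 4.2 combines that idea with the re-solving method of Kesselheim et al. (2013). It also uses the dimension invariant and uncrossing argument of Bérczi et al. (2026) and Abdi et al. (2026a).

## 2 FOS: A Follow-or-Spread Algorithm

This section defines the model and gives the algorithm and its guarantee.

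### 2.1 Problem Statement

Let $N\ge2$, let $\sigma$ be the uniformly random order, and let $o$ be the position of the best candidate. A *record* is a candidate who is better than all earlier ones. We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$.

Before the first arrival, the algorithm receives a position $p\in[N]\cup\{\bot\}$ and a score $Q\in[0,1]$. The symbol $\bot$ means that no position is named. The algorithm's coins are independent of $(\sigma,p,Q)$.

**Definition 1 (Calibrated Predictor).** *A predictor is any joint law of $(\sigma,p,Q)$ under which $\sigma$ is uniform. It is calibrated if $\Pr[p=o\mid Q]\ge Q$ almost surely, and exactly calibrated if equality holds. We write $F$ for the law of $Q$.*

The condition is imposed given the score only. It can therefore be tested on past predictions without a model of their errors.

### 2.2 SPREAD($m$): The Spreading Rule

Let $P_m$ be the largest probability with which an algorithm without advice, making at most $m$ selections, selects the best candidate. Thus $P_m=1$ for $m\ge N$. Fix a deterministic rule $\mathrm{GM}(m)$ that attains $P_m$ and selects only records. As $N\to\infty$, the values $P_1,\dots,P_5$ tend to approximately
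$$0.368,\quad 0.591,\quad 0.732,\quad 0.823,\quad 0.883$$
(Gilbert and Mosteller 1966).

**Definition 2 (The Spreading Rule).** *SPREAD($m$) draws $J$ uniformly from $[m]$, simulates $\mathrm{GM}(m)$, and accepts the $J$-th selection of the simulation, if there is one.*

The classical rule wins with certainty on a $P_1$ fraction of the orders. SPREAD($m$) wins with probability $1/m$ on a $P_m$ fraction. It leaves fewer orders on which a predictor's silence is fatal.

### 2.3 The FOS Algorithm

> **Algorithm 1: Follow-or-Spread, FOS($m$)**
>
> **Inputs:** position $p$; score $Q$; parameter $m\in[N]$.
>
> **if** $Q>1/m$ **then** select position $p$ (nothing if $p=\bot$).
>
> **else** run SPREAD($m$).

Define
$$f_m(q)=\frac{P_m}{m}+\Big(q-\frac1m\Big)^+ .$$

**Proposition 1.** *Against every calibrated predictor, FOS($m$) succeeds with probability at least $\mathbb E f_m(Q)$.*

*Proof.* Let $H=\{Q>1/m\}$, and let $G$ be the event that $\mathrm{GM}(m)$ selects the best candidate. The success probability is
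$$\Pr[p=o,\,H]+\frac{\Pr[G\setminus H]}m\ \ge\ \mathbb E[Q\mathbf 1_H]+\frac{P_m-\Pr[H]}m=\mathbb E f_m(Q).\qquad\square$$

For a miscalibrated predictor, the same proof loses at most the calibration error $\mathbb E(Q-\Pr[p=o\mid Q])^+$.

## 3 Optimality of FOS

FOS uses the score only through one threshold, and it discards the position below that threshold. We now show that nothing is lost by doing so.

### 3.1 The Exact Value of Calibrated Advice

**Theorem 1.** *For every $N\ge2$ and every distribution $F$ on $[0,1]$, let*
$$V(F)=\max_{m\in[N]}\Big\{\frac{P_m}{m}+\mathbb E_{Q\sim F}\Big(Q-\frac1m\Big)^+\Big\}.\tag{1}$$

1. *For a maximizing $m$, FOS($m$) succeeds with probability at least $V(F)$ against every calibrated predictor with score law $F$.*
2. *There is an exactly calibrated predictor with score law $F$ against which no online algorithm succeeds with probability greater than $V(F)$.*

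For large $N$, the formula has the following consequences.

- A constant score $q$ is worth $\max(q,1/e)$. A predictor that always reports a calibrated confidence of 36% can be useless.
- A predictor that is certain on 36% of the orders, and silent otherwise, has the same accuracy but is worth about $0.484$, using $m=3$.
- The predictor from the introduction is worth about $0.581$, using $m=4$. The natural strategy described there guarantees only $1/2$.

When $F$ is unknown, the analogue of a consistency–robustness curve is a guarantee expressed as a function of the score. Say that an algorithm has *profile* $f:[0,1]\to\mathbb R$ if it succeeds with probability at least $\mathbb Ef(Q)$ against every calibrated predictor with finitely many score values.

**Corollary 1.** *Some algorithm has profile $f$ if and only if $f\le\sum_m\psi_mf_m$ pointwise for a probability vector $\psi$ on $[N]$.*

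*Proof.* For sufficiency, draw $m\sim\psi$ and run FOS($m$). For necessity, fix a finite set $T\subset[0,1]$. Theorem 1 gives $\max_m\mathbb E_F(f_m-f)\ge0$ for every $F$ on $T$. By the minimax theorem, some $\psi$ satisfies $\sum_m\psi_mf_m\ge f$ on $T$. By compactness of the simplex, one $\psi$ works for all $T$. $\square$

### 3.2 Proof of Theorem 1

Part 1 is Proposition 1. For part 2, we first divide the winning histories into chains, within which an algorithm can only guess. We then break up the shortest chains until knowing the chain is worth exactly $V=V(F)$. Finally, we generate advice with the required law from the chain alone.

A *node* is a possible history of observations up to some position. Let $v^*$ be the history up to position $o$, and let $w(v)=\Pr[v^*=v]$. Discard nodes of weight zero. The remaining nodes form a forest under the prefix order. A *chain* is a set of pairwise comparable nodes, so it has at most $N$ elements.

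Call a set $A$ of nodes *$m$-feasible* if it meets every chain in at most $m$ nodes. The nodes at which a deterministic $m$-choice algorithm selects form an $m$-feasible set. Conversely, every such set defines an algorithm. The algorithm wins exactly when $v^*\in A$. Hence
$$P_m=\max\{w(A):A\text{ is }m\text{-feasible}\}.$$

A *decomposition* assigns weights $\lambda_C\ge0$ to nonempty chains so that $\sum_{C\ni v}\lambda_C=w(v)$ for every $v$. For a decomposition, write
$$\Lambda_m=\sum_C\lambda_C\min(|C|,m).$$

**Lemma 1.** *Some decomposition satisfies $\Lambda_m=P_m$ for all $m\ge1$ simultaneously.*

*Proof.* Every $m$-feasible $A$ has $w(A)=\sum_C\lambda_C|A\cap C|\le\Lambda_m$. It therefore suffices to find a decomposition and $m$-feasible sets $A_m$, for $m\ge0$, such that
$$|A_m\cap C|=\min(|C|,m)\quad\text{whenever }\lambda_C>0.\tag{2}$$
We do this for every positively weighted forest, by induction on its size. The empty forest is trivial. For a forest with several trees, take unions of the solutions for the trees.

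Now consider one tree with root $\rho$, and take a solution for the forest below $\rho$. Temporarily add an empty chain of weight $w(\rho)$. Sort the chains by decreasing length. Add $\rho$ to an initial segment of total weight $w(\rho)$, splitting one chain into two weighted copies if necessary. Let $\ell$ be the old length of the last chain extended. Extended chains had length at least $\ell$, and all others have length at most $\ell$.

For $m\le\ell$, keep $A_m$. Neither side of (2) changes.

For $m>\ell$, use $A_{m-1}\cup\{\rho\}$, which is $m$-feasible. It meets an extended chain of old length $L$ in $\min(L,m-1)+1=\min(L+1,m)$ nodes. It contains every other chain, since those have length at most $m-1$. Thus (2) holds. Finally, discard any empty chain. $\square$

**Step 1: Knowing the chain.** Given any decomposition, draw a chain $C\ni v^*$ with probability $\lambda_C/w(v^*)$. Then $C$ has overall probability $\lambda_C|C|$, and $v^*$ is uniform on $C$ given $C$.

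Suppose that an algorithm with $k$ selections is told $C$ in advance. Once $C$ and its coins are fixed, it selects at no more than $k$ nodes of $C$. Therefore
$$\Pr[\text{success}]\le\sum_C\lambda_C|C|\cdot\frac{\min(|C|,k)}{|C|}=\Lambda_k.\tag{3}$$

**Step 2: Breaking short chains.** Start from Lemma 1. To *break* weight $t$ of a chain, subtract $t$ from its weight and add $t$ to each of its singletons. The result is again a decomposition, and $\Lambda_m$ is unchanged whenever $m$ is at least the length of the broken chain.

Continuously break the chains of length $2$, then those of length $3$, and so on. The total weight $\Lambda_1$ rises continuously from $P_1$ to $1$. Since $P_1\le V\le1$, we may stop when $\Lambda_1=V$. Let $r\in\{2,\dots,N\}$ be the length being processed at that moment. Every remaining chain has length $1$ or at least $r$, and
$$\Lambda_1=V,\qquad \Lambda_m=P_m\quad(m\ge r).\tag{4}$$

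Draw $C$ from this decomposition as in Step 1, and put $Z=1/|C|$. We claim that, for $Q\sim F$,
$$\mathbb E(Q-\theta)^+\le\mathbb E(Z-\theta)^+\quad\text{for all real }\theta.\tag{5}$$
For $r\le m\le N$, equations (4) and (1) give
$$\mathbb E\Big(Z-\frac1m\Big)^+=\sum_C\lambda_C\Big(1-\frac{|C|}m\Big)^+=V-\frac{P_m}m\ \ge\ \mathbb E\Big(Q-\frac1m\Big)^+.$$
At $\theta=1$, both sides of (5) vanish. At $\theta=0$, we have $\mathbb EZ=V\ge\mathbb Ef_N(Q)\ge\mathbb EQ$.

The points checked include every possible value of $Z$. Between consecutive such points, the right side of (5) is affine and the left side is convex. Hence (5) holds on $[0,1]$. The case $\theta<0$ follows from $\theta=0$, and the case $\theta>1$ is trivial.

**Step 3: Generating the advice.** We use Strassen's (1965) theorem on the increasing convex order: integrable real random variables satisfying (5) admit a coupling with $\mathbb E[Z\mid Q]\ge Q$.

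After drawing $C$, draw $Q$ from its conditional law given $Z$ in this coupling, using fresh randomness. With probability $Q/\mathbb E[Z\mid Q]$, let $p$ be the position of the first node of $C$. Otherwise let $p=\bot$.

The nodes of a chain have distinct positions, and $v^*$ is uniform on $C$ given $(C,Q)$. Thus
$$\Pr[p=o\mid Q]=\mathbb E[Z\mid Q]\cdot\frac{Q}{\mathbb E[Z\mid Q]}=Q.$$
The predictor is exactly calibrated and has score law $F$. An algorithm that is told $C$ can generate $(p,Q)$ itself. By (3) and (4), no algorithm succeeds with probability above $V$. This proves Theorem 1. $\square$

**Remark 1.** The proof used only the weighted forest. Theorem 1 therefore holds for any problem with $N$ observations, finitely many outcomes, a known prior and one winning position per outcome. The numbers $P_m$ and rules $\mathrm{GM}(m)$ are then the optimal $m$-choice values and rules of that problem.

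### 3.3 Smooth Orders and the Limits of WNA

For $0<\varepsilon\le1$, call a distribution over orders *$\varepsilon$-smooth* if no order has probability above $1/(\varepsilon N!)$. Conditioning a uniform order on an event of probability $\varepsilon$, such as a predictor's silence, gives such a distribution. The rule WNA($x$) rejects $x$ candidates and accepts the next record.

**Corollary 2.** *The optimal success probability against an unknown $\varepsilon$-smooth order is exactly*
$$\gamma(\varepsilon)=\max_{m\in[N]}\frac{P_m-1+\varepsilon}{\varepsilon m},\qquad\text{and}\qquad \gamma(\varepsilon)\ge\frac1{2\lceil e\ln(4/\varepsilon)\rceil}.$$
*On the other hand, there is an $\varepsilon$-smooth order on which every mixture of WNA rules succeeds with probability at most $\varepsilon+1/N$.*

*Proof.* Under an $\varepsilon$-smooth order, $\mathrm{GM}(m)$ fails with probability at most $(1-P_m)/\varepsilon$. So SPREAD($m$) guarantees the $m$-th term.

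For the converse, let $F$ put mass $\varepsilon$ on $0$ and mass $1-\varepsilon$ on $1$. Then $V(F)=1-\varepsilon+\varepsilon\gamma(\varepsilon)$. Under the predictor of Theorem 1, the order conditioned on $Q=0$ is $\varepsilon$-smooth. A rule that beat $\gamma(\varepsilon)$ on it, combined with following the advice when $Q=1$, would beat $V(F)$.

For the estimate, reject $x=\lfloor Ne^{-m/e}\rfloor$ candidates and select the next $m$ records. Failure requires either $o\le x$ or at least $m$ records in positions $x+2,\dots,N$. Record indicators are independent with means $1/i$, and over these positions their means sum to at most $m/e$. A Chernoff bound gives
$$1-P_m\le e^{-m/e}+e^{-m+(e-1)m/e}=2e^{-m/e}.$$
Take $m=\lceil e\ln(4/\varepsilon)\rceil$, or $m=N$ if that is smaller. Then $1-P_m\le\varepsilon/2$, which proves the estimate.

For the last claim, let $b$ be the position of the last record before $o$, with $b=0$ if $o=1$. WNA($x$) wins exactly when $b\le x<o$. Given $o\ge2$, the position $b$ is uniform on $[o-1]$.

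Let $U$ be independent and uniform on $[0,1]$. Define an event $\mathcal E$ by $b-U\ge(1-\varepsilon)(o-1)$ when $o\ge2$, and by $U\le\varepsilon$ when $o=1$. It has probability $\varepsilon$ and is independent of $o$. On $\mathcal E$, a win for WNA($x$) requires $x\le o-1\le x+\varepsilon N$. Given $\mathcal E$, this has probability at most $\varepsilon+1/N$. $\square$

## 4 Extensions: Multi-Choice, Combinatorial Selection and Prophets

The function $V$ also determines the value of calibrated advice in the following three settings.

### 4.1 Multi-Choice Secretary

The algorithm may now make $k$ selections, and it wins if one of them is the best candidate.

**Theorem 2.** *For $2\le k\le N$, the optimal worst-case success probability against calibrated predictors with known score law $F$ is*
$$\max_{k\le m\le N}\frac{(m-k)\,V(F)+(k-1)\,P_m}{m-1}.$$
*One predictor is worst for all $k$ simultaneously.*

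*Proof.* Fix $m$ and put $\mu=(m-k)/(m-1)$. Simulate both $\mathrm{GM}(m)$ and the optimal FOS algorithm, with selection indicators $a_i$ and $b_i$ respectively. The numbers $x_i=(1-\mu)a_i+\mu b_i$ are available online, lie in $[0,1]$, and sum to at most $(1-\mu)m+\mu=k$.

Round them by systematic sampling. Draw $U$ uniformly from $[0,1)$, and select $i$ when $[\sum_{l<i}x_l,\sum_{l\le i}x_l)$ meets $U+\mathbb Z$. This makes at most $k$ selections and selects $i$ with probability $x_i$. The success probability is at least $(1-\mu)P_m+\mu V(F)$.

For the converse, use the predictor of Theorem 1. By (3), success is at most $\Lambda_k$. If $k\ge r$, then $\Lambda_k=P_k$, which is the term $m=k$. If $k<r$, note that $j\mapsto\Lambda_j$ is affine on $[1,r]$, because no chain has length strictly between $1$ and $r$. By (4), $\Lambda_k$ is then the term $m=r$. $\square$

### 4.2 Matching, Auctions and Linear Matroids

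Now $N$ labeled agents arrive in uniformly random order and reveal numerical data. The goal is to maximize total value.

- In an *XOS auction*, each agent irrevocably receives a bundle of the remaining items from a known finite set. Its valuation is a maximum of nonnegative additive functions. Edge-weighted *bipartite matching* with one-sided arrivals is the unit-demand case.
- In the *linear matroid* problem, each agent has a nonnegative weight and a vector in a known finite vector space. The accepted vectors must be linearly independent.

The advice consists of a score $Q$ and a *plan*. A plan is any feasible online policy, such as a table assigning items to positions. Both may depend on the instance and the order. Calibration now means
$$\mathbb E[\text{value of the plan}\mid Q]\ge Q\cdot\mathrm{OPT}.$$

**Theorem 3.** *In each of these problems with $N$ agents and known score law $F$, some algorithm obtains expected value at least $V(F)\cdot\mathrm{OPT}$ on every instance and for every calibrated predictor. No larger ratio is possible. Running time is unrestricted.*

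To replace SPREAD, we build $m$ feasible solutions, called tracks, that imitate the $m$ selections of $\mathrm{GM}(m)$.

Let $a_j(i)$ be the probability that $\mathrm{GM}(m)$ makes its $j$-th selection at position $i$, given that $i$ is a record. Let $\beta_j(i)$ be the probability that it has made at least $j$ selections by position $i$. Put $a(i)=\sum_ja_j(i)$. Position $i$ is a record with probability $1/i$, independently of the earlier history. Hence
$$\beta_j(i)=\beta_j(i-1)+\frac{a_j(i)}i,\qquad \sum_{l\le j}a_l(i)\le1-\beta_j(i-1),\qquad \frac1N\sum_ia(i)=P_m.\tag{6}$$

The next lemma adapts the one-track construction of Bérczi et al. (2026) and Abdi et al. (2026a).

**Lemma 2.** *Suppose that the data of each set $S$ of agents determine a subset $B(S)\subseteq S$ and linearly independent vectors $(v_S(z))_{z\in B(S)}$ in a finite vector space. There is an online procedure with the following properties. When $z$ arrives and completes the set $S$, it puts $v_S(z)$ into at most one of $m$ tracks, and only if $z\in B(S)$. Each track stays linearly independent. Given $S$, its last arrival $z\in B(S)$, and the order of the later agents, the vector is placed with probability $a(|S|)$.*

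*Proof.* Let $W_j$ be the span of track $j$. We define the procedure recursively on sets. Conditional on the first $i$ agents forming $S$, we maintain
$$\mathbb E\dim(W_j\cap L)\le\beta_j(i)\dim L\quad\text{for all }j\text{ and all subspaces }L.\tag{7}$$
This holds for $S=\emptyset$.

Fix $S$ of size $i$. Given that $z$ arrives last, the previous spans have the joint law already constructed for $S\setminus\{z\}$. A *transition* specifies placement probabilities for each $z\in B(S)$ as a function of these spans. Call it *admissible* if, for each such $z$, it uses track $j$ with overall probability $a_j(i)$, and never when $v_S(z)\in W_j$. Admissible transitions form a polytope, and the inequalities (7) are affine in the transition.

By the minimax theorem and continuity, it suffices to satisfy each nonnegative integer combination of these inequalities by some admissible transition. The function $L\mapsto\dim(W\cap L)$ is supermodular, and $\dim L$ is modular. So replacing incomparable $L,L'$ in one track's combination by $L\cap L'$ and $L+L'$ only makes the combination harder to satisfy. The replacement strictly increases the sum of squared dimensions, so repeated replacements terminate. It is thus enough to satisfy (7) on one nested family $\mathcal L_j$ for each track. We may assume that $\mathcal L_j$ contains the zero subspace.

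Fix $z\in B(S)$ and $j$, and write $v=v_S(z)$ and $\beta=\beta_j(i-1)$. For $L\in\mathcal L_j$ with $v\notin L$, the events $D_L=\{v\in W_j+L\}$ are nested. Moreover,
$$\dim\big(W_j\cap(L+\langle v\rangle)\big)=\dim(W_j\cap L)+\mathbf 1_{D_L}.$$
The induction hypothesis for $L+\langle v\rangle$ and for $L$ gives
$$(\Pr[D_L]-\beta)^+\le\beta\dim L-\mathbb E\dim(W_j\cap L).\tag{8}$$
In particular, $\Pr[D_0]\le\beta$.

Using extra randomness, choose an event $D\supseteq D_0$ of probability $\beta$ that is nested with all the $D_L$. Let $E_j$ be its complement. On $E_j$ we have $v\notin W_j$, and
$$\Pr[E_j\cap D_L]=(\Pr[D_L]-\beta)^+.$$
By the inequality in (6), we can successively choose disjoint events $T_j\subseteq E_j$ of probabilities $a_j(i)$, for $j=1,\dots,m$. Place $v$ in track $j$ on $T_j$. This transition is admissible.

Adding $v\notin W_j$ increases $\dim(W_j\cap L)$ by one if $v\in W_j+L$, and otherwise leaves it unchanged. For $L\in\mathcal L_j$ with $v\notin L$, inequality (8) shows that the new expectation is still at most $\beta\dim L$. The same bound holds when the last agent is outside $B(S)$. If $v\in L$, the new expectation is at most $\beta\dim L+a_j(i)$.

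By linear independence, the last case occurs for at most $\dim L$ agents. Averaging over the $i$ possible last agents gives $(\beta+a_j(i)/i)\dim L$, which is (7).

Choose a valid transition by a fixed rule depending only on the data of $S$. The recursion involves only subsets of $S$, so it can be carried out online. Conditioning on later arrivals leaves the order of $S\setminus\{z\}$ uniform, which gives the last property. $\square$

*Proof of Theorem 3.* Fix an optimal solution for each set $S$, with value $\mathrm{OPT}(S)$. Let $S_i$ be the set of the first $i$ agents, and let $c_i$ be the $i$-th agent's contribution to the optimal solution for $S_i$.

For matroids, apply Lemma 2 with $B(S)$ equal to the optimal independent set. For auctions, apply it separately to each item in a one-dimensional space, with $B(S)$ containing the item's owner, if any. Divide $c_i$ among the items using an additive function that attains the agent's value on its bundle. A sub-bundle is worth at least its share. For matchings, bundles have at most one item.

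In each case we obtain $m$ feasible tracks. Let $Y_i\in[0,c_i]$ be the part of $c_i$ placed in them. The track values sum to at least $\sum_iY_i$. Given arrivals $i,\dots,N$, the mean of $Y_i$ is $a(i)c_i$.

Because the predictor can choose on which orders to be confident, a bound on the mean is not enough. We need a lower estimate of the tracks' value that never exceeds $\mathrm{OPT}$. Working backwards from $R_N=\mathrm{OPT}$, define
$$\rho_i=\frac{R_i}{\mathrm{OPT}(S_i)},\qquad R_{i-1}=R_i-\rho_ic_i,$$
with $0/0=0$. Since $0\le\mathrm{OPT}(S_i)-c_i\le\mathrm{OPT}(S_{i-1})$, induction gives $0\le R_i\le\mathrm{OPT}(S_i)$. Thus $0\le\rho_i\le1$ and $\sum_i\rho_ic_i=\mathrm{OPT}$.

The arrivals after position $i$ determine $R_i$ and $\rho_i$. Given them, the $i$-th agent is uniform in $S_i$, so $\rho_ic_i$ has conditional mean $R_i/i$. It follows that $\mathbb ER_i=(i/N)\mathrm{OPT}$ and $\mathbb E[\rho_ic_i]=\mathrm{OPT}/N$. Hence $Y=\sum_i\rho_iY_i$ is at most the total track value, and by (6),
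$$0\le Y\le\mathrm{OPT},\qquad \mathbb EY=P_m\cdot\mathrm{OPT}.$$
Follow the plan on $H=\{Q>1/m\}$, and otherwise implement a uniformly random track. The expected value is at least
$$\mathbb E[Q\mathbf 1_H]\,\mathrm{OPT}+\frac{\mathbb EY-\Pr[H]\,\mathrm{OPT}}m=\mathbb Ef_m(Q)\cdot\mathrm{OPT}.$$
Maximizing over $m$ gives $V(F)$.

For the converse, each problem contains single-item selection. Use the predictor of Theorem 1 with the plan "select position $p$", which is calibrated in value. Assign labels at random, and reveal the chain $C$ to the algorithm. We remove numerical information by the Ramsey argument of Moran, Snir, and Manber (1985).

Fix $\delta>0$ and $K>1$. For each $i\le N$, color the $i$-subsets of $\{K,K^2,\dots\}$ as follows. For every $C$ and every ordering of the subset, record the probability that the algorithm selects position $i$ on that prefix, rounded down to a multiple of $\delta$. There are finitely many colors. By Ramsey's theorem, some infinite set is homogeneous for all $N$ colorings. Take $N$ values from it.

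The rounded probabilities now depend only on $C$ and the ordinal history, and they sum to at most $1$ along any chain. As in (3), the maximum is selected with probability at most $V(F)+\delta$. Every other value is at most $\mathrm{OPT}/K$. So for some labeling the ratio is at most $V(F)+\delta+1/K$. Let $\delta\to0$ and $K\to\infty$. $\square$

### 4.3 Best-Choice Prophets

Independent values $X_1,\dots,X_N$, with known finitely supported distributions, are now observed in a fixed order. The goal is to select the first position $o$ at which the maximum is attained. The advice $(p,Q)$ may depend on all values and satisfies $\Pr[p=o\mid Q]\ge Q$.

Let $P_m^\infty$ be the limit of the secretary values $P_m$ as $N\to\infty$, and define
$$V_\infty(F)=\sup_{m\ge1}\Big\{\frac{P_m^\infty}m+\mathbb E_F\Big(Q-\frac1m\Big)^+\Big\}.$$

**Theorem 4.** *On every such instance, some algorithm succeeds with probability at least $V_\infty(F)$ against all calibrated predictors with known score law $F$. No larger bound holds for all instances.*

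For $Q\equiv0$, this is the known $1/e$ bound (Allaart and Islas 2016). The comparison in the proof parallels that of Matsui and Ano (2016) for independent Bernoulli trials.

*Proof.* We use the classical fact that $P_m^\infty$ is the optimal probability of selecting, with $m$ choices, the last point of a Poisson process of intensity $ds/s$ on $(0,1]$ (Gilbert and Mosteller 1966; Chan, Chen, and Jiang 2015).

In that problem, let $g_m(u)$ be the value at a point at time $u$, and let $h_m(u)$ be the value just after time $u$. Then $g_0=h_0=0$, and
$$h_m(u)=\int_u^1\frac u{s^2}\,g_m(s)\,ds,\qquad g_m(u)=\max\{u+h_{m-1}(u),\,h_m(u)\}.$$
We have $0\le g_m-h_m\le u$ and $h_m'=(h_m-g_m)/u$. Thus $u+h_{m-1}(u)$ is nondecreasing, and $h_m'=0$ wherever $g_m=h_m$. So $g_m$ is nondecreasing, and $g_m\ge g_m(0+)=P_m^\infty$.

In the prophet instance, consider a strict record $X_i=x$. For $l\ge i$, put $s_l=\prod_{j>l}\Pr[X_j\le x]$. The record's *chance* of being the winner is $u=s_i$. If $u>0$, the next record occurs at position $l>i$ with probability
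$$\frac u{s_{l-1}}-\frac u{s_l}=\int_{s_{l-1}}^{s_l}\frac u{s^2}\,ds,$$
and its chance is at least $s_l$.

We claim that the $m$-choice value at a record of chance $u>0$ is at least $g_m(u)$, for every $m$. Argue by backward induction on its position. By the last display and the monotonicity of $g_m$, continuing with $m$ choices is worth at least $h_m(u)$. Likewise, selecting the record is worth at least $u+h_{m-1}(u)$. The claim follows.

The winner is almost surely a record of positive chance. Waiting for the first such record therefore shows that the instance's $m$-choice value is at least $P_m^\infty$. Remark 1 now gives the guarantee. Terms with $m>N$ cause no difficulty, since they are at most $\mathbb E\max(Q,1/m)\le\mathbb Ef_N(Q)$.

For tightness, let $X_i=i$ with probability $1/i$, and $X_i=0$ otherwise. This is the record process of the secretary problem, so its $m$-choice value is at most $P_m$. By Remark 1, its value with advice is at most $V(F)$. Finally, $V(F)\to V_\infty(F)$ as $N\to\infty$. Indeed, each term of (1) converges, and the $m$-th term is within $1/m$ of $\mathbb EQ$ for every $N$. $\square$

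## 5 Conclusions and Future Work

Under calibration alone, the value of position advice is determined by the score distribution and the classical multiple-choice constants. Low confidence may signal an unfavorable order. The optimal response is to spread the chance of success over many orders, which WNA rules cannot do well enough.

Three questions remain open. First, Theorem 3 does not cover non-linear matroids, although the $1/e$ guarantee without advice is now known for all matroids (Abdi et al. 2026b). Second, our construction for linear matroids is not efficient. Third, calibration conditional on both the score and the predicted position is a stronger promise. Our guarantees remain valid under it, but we do not know whether they remain optimal.
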